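# EXACT FIRST-ORDER CONDITIONS IN CONTROL PROBLEMS WITH COINCIDING INTERMEDIATE INSTANTS

Claude

*Autonomous unpublished manuscript*

A control problem with intermediate constraints is considered in which the instants are free, unordered, and may coincide. Two first-order necessary conditions are obtained, one for differentiable cost and constraint functions and a stronger one for continuously differentiable functions. For systems linear in the state, neither can be improved in its class. The first is equivalent to a family of Lagrange multiplier rules. Testing the second is $\Sigma_2^p$-complete, already for $\dot x=u$ with controls in a simplex of variable dimension. Hence, unless the polynomial hierarchy collapses, no polynomially verifiable multiplier rule is exact for smooth problems, even if each order of the instants has its own multiplier. The two conditions are separated by an example with three equality constraints, the least possible number.

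## 1. Statement of the problem

For a trajectory $x(\cdot)$ in $R^n$ and instants $\theta_0,\dots,\theta_m$, write $z_k=(\theta_k,x(\theta_k))$ and $z=(z_0,\dots,z_m)$. We study the problem

$$\Phi_0(z)\to\min,\qquad \Phi_j(z)\le 0\ \ (1\le j\le p),\qquad \Phi_j(z)=0\ \ (p<j\le q),$$
$$\dot x=f(x,u,t),\qquad u\in U .$$

The set $U$ is compact, $f$ and $f_x$ are continuous, $\Phi=(\Phi_0,\dots,\Phi_q)$ is differentiable, and controls are piecewise continuous. No order is imposed on the instants, and a trajectory is defined on the smallest segment containing them. This is Ashchepkov's Problem A /1/, without parameters and at an interior point of the set of allowed instants.

An admissible process $\hat x,\hat u,\hat\theta$ is *optimal* if, for some $\delta>0$, no admissible process with $|z-\hat z|<\delta$ and with $|x-\hat x|<\delta$ on the common domain has smaller cost. After discarding inactive inequalities and subtracting a constant from $\Phi_0$, we have $\Phi(\hat z)=0$. Let $A=\Phi'(\hat z)$, with rows $A_j$. Put $d=q-p$, and let $B$ consist of the last $d$ rows of $A$.

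The system, the reference process, the number $p$ and the matrix $A$ form the *first-order data*. The data are *realizable* in a class of maps if the process is optimal for some $\Phi$ in that class with $\Phi(\hat z)=0$ and $\Phi'(\hat z)=A$. A necessary condition that uses only the first-order data must accept all realizable data. If it accepts no others, we call it *exact*. An exact condition therefore marks the limit to which Theorem 1 of /1/ can be strengthened.

## 2. Necessary optimality conditions

Let $\tau_1<\dots<\tau_N$ be the distinct values of the $\hat\theta_k$, and let $I_i=\{k:\hat\theta_k=\tau_i\}$. Indices in the same $I_i$ are called *tied*. Put $\hat f(t)=f(\hat x(t),\hat u(t),t)$, and let $X(t,s)$ be the transition matrix of $\dot y=f_x(\hat x,\hat u,t)y$. Let $C_i$ and $P_i$ be the closed convex cones generated, respectively, by the vectors

$$\big(1,f(\hat x(\tau_i),v,\tau_i)\big),\qquad X(\tau_{i+1},t)\,[f(\hat x(t),v,t)-\hat f(t)]. \tag{2.1}$$

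Here $v\in U$, and $t\in(\tau_i,\tau_{i+1})$ is a continuity point of $\hat u$. For $a=(s,y)$ and $b=(\bar s,\bar y)$ in $R^{1+n}$, set

$$R_i(a,b)=\bar y-\bar s\hat f(\tau_{i+1}-)-X(\tau_{i+1},\tau_i)\,[y-s\hat f(\tau_i+)] .$$

Letting $t$ tend to the ends of its interval in (2.1) gives

$$R_i(-a,b)\in P_i\qquad(a\in C_i,\ b\in C_{i+1}). \tag{2.2}$$

The cone of variations $K$ consists of the vectors $\xi=(\xi_0,\dots,\xi_m)$, $\xi_k=(s_k,y_k)$, such that

$$\xi_l-\xi_k\in C_i\cup(-C_i)\cup\{0\}\quad(k,l\in I_i),\qquad R_i(\xi_k,\xi_l)\in P_i\quad(k\in I_i,\ l\in I_{i+1}). \tag{2.3}$$

Replacing $C_i,P_i$ in (2.3) by their relative interiors defines a cone $K^\circ$. Replacing them by their linear spans defines a subspace $E$. When there are ties, $K$ and $K^\circ$ are in general not convex.

A *descent vector* is a $\xi\in K^\circ$ with $A_j\xi<0$ for $0\le j\le p$ and $B\xi=0$. Fix vectors $e_i\in\operatorname{ri}C_i$ with time component 1, and put

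$$M(\xi)=\{\zeta\in E:\ \zeta_l-\zeta_k\text{ is a multiple of }e_i\text{ whenever }k,l\in I_i\text{ and }\xi_k=\xi_l\}.$$

**Theorem 1.** *An optimal process satisfies the condition*

**(D)** *$BM(\xi)\ne R^d$ for every descent vector $\xi$.*

*If $\Phi$ is continuously differentiable, it also satisfies the condition*

**(S)** *either there is no descent vector, or $BK^\circ\neq R^d$.*

For $d=0$ both conditions say that there is no descent vector. Condition (S) always implies (D), since $T\xi+\zeta\in K^\circ$ for $\zeta\in M(\xi)$ and large $T$.

**Notes.** 1°. Condition (D) holds if and only if every convex cone $V\subset K$ has a Lagrange multiplier:

$$\lambda\ne0,\qquad \lambda_0,\dots,\lambda_p\ge0,\qquad \lambda\cdot A\xi\ge0\quad(\xi\in V). \tag{2.4}$$

In particular, (D) does not depend on the choice of the $e_i$.

2°. Conditions (D) and (S) are equivalent if the instants are distinct, and also if $d\le2$.

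The notes are proved in Sect. 4. We turn to the proof of the theorem.

To each $\xi\in K^\circ$ assign a number $\rho(\xi)\in(0,1]$ with the following property. Adding any $\zeta\in E$ with $|\zeta|\le\rho(\xi)$ keeps every $R_i(\xi_k,\xi_l)$ in $\operatorname{ri}P_i$, and keeps every nonzero tied difference in the same one of the cones $\pm\operatorname{ri}C_i$. For vectors $\xi^\nu\in K^\circ$ and numbers $t_\nu>0$, we then have

$$\sum_{\mu>\nu}t_\mu|\xi^\mu|\le t_\nu\rho(\xi^\nu)\ \text{ for all }\nu\quad\Longrightarrow\quad\sum_\nu t_\nu\xi^\nu\in K^\circ. \tag{2.5}$$

Indeed, the values of $R_i$ are governed by the first term, and each tied difference by the first term in which it is nonzero. This property will take the place of convexity.

By a *finite subcone* $\tilde K$ we mean a set (2.3) in which $C_i,P_i$ are replaced by cones $\tilde C_i,\tilde P_i$ generated by finitely many vectors (2.1). Every compact subset of $\operatorname{ri}C_i$ or $\operatorname{ri}P_i$ lies in such a cone.

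**Lemma 1.** *Let $\tilde K$ be a finite subcone. To every small $\xi\in\tilde K$ there corresponds a process of the system with $z=\hat z+\Gamma(\xi)$, where $\Gamma(0)=0$. Its trajectory tends uniformly to $\hat x$ as $\xi\to0$. The Lipschitz constant of $\Gamma(\xi)-\xi$ on $\tilde K\cap\{|\xi|\le\delta\}$ tends to zero with $\delta$.*

*Proof.* Represent each vector of $\tilde C_i$ or $\tilde P_i$ as a nonnegative combination of the chosen generators, with coefficient vector of least norm. The coefficients are continuous and piecewise linear functions of the vector, hence Lipschitz.

Put $\theta_k=\hat\theta_k+s_k$, arrange these instants in increasing order, and start from the point $\hat z_k+\xi_k$ of the earliest one. Between consecutive tied instants $k,l$, apply the control values generating $\tilde C_i$ in a fixed succession. Their durations are the coefficients of $\xi_l-\xi_k$, which add up to $s_l-s_k$.

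Between the last instant $k$ of $I_i$ and the first instant $l$ of $I_{i+1}$, use $\hat u$, continued beyond $(\tau_i,\tau_{i+1})$ by its one-sided limits. Insert the needles generating $\tilde P_i$, with widths equal to the coefficients of $R_i(\xi_k,\xi_l)$. Needles at the same point are placed one after another. For tied indices $s_k=s_l$ implies $\xi_k=\xi_l$, so the process does not depend on how equal instants are ordered.

For a fixed order, $z$ is a composition of flows. It is a $C^1$ function of the initial point, the durations, the widths and the first instants of the classes $I_i$. By the needle variation formula, its differential at zero, applied to the values just specified, equals $\xi$. Thus the assertions hold on each polyhedral cone $\tilde K_\sigma\subset\tilde K$ corresponding to an order $\sigma$.

Finally, let $\xi\in\tilde K_\sigma$ and $\zeta\in\tilde K_\pi$. Hoffman's error bound for linear inequalities /2/ gives a point of $\tilde K_\sigma\cap\tilde K_\pi$ within distance $c|\xi-\zeta|$ of $\xi$, with $c$ depending only on $\tilde K$. Passing through that point gives the Lipschitz estimate on all of $\tilde K$. ∎

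**Lemma 2.** *If $BK^\circ=R^d$, there is $c\ge1$ such that every unit vector of $R^d$ has a preimage in $K^\circ$ of norm at most $c$.*

*Proof.* Otherwise there are unit vectors $\eta_h$ whose preimages in $K^\circ$ all have norm greater than $h$. Along a subsequence,

$$\eta_h=t_{1h}\eta^1+\dots+t_{bh}\eta^b,\qquad t_{\nu h}>0,\quad t_{1h}\to1,\quad t_{\nu+1,h}/t_{\nu h}\to0,$$

with fixed orthonormal $\eta^\nu$. To obtain this expansion, take a limit $\eta^1$ and subtract the projection onto it. Stop if the remainder vanishes infinitely often; otherwise normalize it and repeat.

Choose $\xi^\nu\in K^\circ$ with $B\xi^\nu=\eta^\nu$. By (2.5), the bounded vectors $\sum_\nu t_{\nu h}\xi^\nu$ lie in $K^\circ$ for large $h$. They are preimages of the $\eta_h$, a contradiction. ∎

*Proof of Theorem 1.* Suppose (D) fails at a descent vector $\xi$, and let $J:R^d\to M(\xi)$ be a linear right inverse of $B$. For small $r>0$, the set

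$$\{\xi+J\eta:\ |\eta|\le r\} \tag{2.6}$$

lies in a finite subcone, and $A_0,\dots,A_p$ are negative on it. On this set the continuous maps $\zeta\mapsto t^{-1}\Phi(\hat z+\Gamma(t\zeta))$ converge uniformly to $A$ as $t\downarrow0$. By Brouwer's theorem, for small $t$ their last $d$ components vanish at some point, while the other components are negative. This contradicts optimality.

Now let $\Phi\in C^1$ and $d\ge1$, and suppose (S) fails. Let $\xi^0$ be a descent vector, and take $c$ from Lemma 2. By compactness there is a finite set $\Xi\subset K^\circ$ of vectors of norm at most $c$ such that the balls with centres $B\xi$ and radii $\rho(\xi)/(8c)$, $\xi\in\Xi$, cover the unit sphere.

The perturbations in the definition of $\rho$ fill compact subsets of the relative interiors. Hence one finite subcone $\tilde K$ contains all sums (2.5) formed from $\Xi\cup\{\xi^0\}$. Let $G(\xi)$ consist of the last $d$ components of $\Phi(\hat z+\Gamma(\xi))$. By Lemma 1, near zero in $\tilde K$ the map $G-B$ has Lipschitz constant at most

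$$\kappa=\min_{\xi\in\Xi}\rho(\xi)/(8c^2).$$

Start from $\zeta^0=t_0\xi^0$ with small $t_0>0$. Given $\zeta^{\nu-1}$, put $t_\nu=|G(\zeta^{\nu-1})|$. If $t_\nu=0$, stop. Otherwise choose $\xi^\nu\in\Xi$ with

$$|G(\zeta^{\nu-1})+t_\nu B\xi^\nu|\le t_\nu\rho(\xi^\nu)/(8c),$$

and set $\zeta^\nu=\zeta^{\nu-1}+t_\nu\xi^\nu$. We claim that

$$t_{\nu+1}\le t_\nu\rho(\xi^\nu)/(4c). \tag{2.7}$$

For $\nu=0$ this follows from $t_1=o(t_0)$. Suppose it holds for all indices below $\nu$. In the sum $\zeta^\nu$, the terms after the $\mu$th then have total norm at most $2ct_{\mu+1}\le t_\mu\rho(\xi^\mu)$ for every $\mu<\nu$. Thus $\zeta^\nu\in\tilde K$ and $|\zeta^\nu-\zeta^0|\le2ct_1$. The Lipschitz estimate applies and gives

$$t_{\nu+1}\le t_\nu\rho(\xi^\nu)/(8c)+\kappa ct_\nu,$$

which proves (2.7).

The iteration therefore stops at, or converges to, a point $\zeta\in\tilde K$ with $G(\zeta)=0$ and $\zeta=t_0\xi^0+o(t_0)$. For small $t_0$ the corresponding process has $\Phi_0,\dots,\Phi_p<0$, contrary to optimality. ∎

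## 3. Discussion of the results

For distinct instants $K$ is convex, and (2.4) with $V=K$ is the usual maximum principle with jumps of the adjoint function. This is the case treated by Dmitruk and Kaganovich /3/ and, for sparse controls, in /4/.

Ashchepkov /1/ allows equal instants. When the control is continuous at them, his Theorem 1 is the rule (2.4) for one convex subcone of $K$: the subcone in which tied differences are multiples of $(1,\hat f(\tau_i))$. Prescribing an order of the instants, as one prescribes the sequence of stages in the hybrid maximum principle /5/, selects another convex subcone.

By Note 1°, condition (D) collects all such rules. Its necessity is an instance of the classical method of convex approximating cones and Brouwer's theorem /6, 7/. What we add is its exactness (Sect. 4). Under the differentiability hypothesis of /1/, nothing more can be extracted from the first-order data of a linear system.

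Unions of convex cones also occur in disjunctive programming, where conditions are stated through limiting normals, possibly with a separate multiplier for each direction /8, 9/. Condition (S) is of a different kind, because different right-hand sides of $B\xi=\eta$ may be reached with different orders of the instants. In the example of Sect. 5 it rejects a process that has a multiplier for every convex subcone, as well as a limiting normal multiplier. To our knowledge, condition (S), the two converses and the $\Sigma_2^p$ lower bound are new.

Several tools are borrowed. Lemma 1 uses packages of needles as in /10/. The iteration in Theorem 1 adapts that of Lyusternik and Graves /11/. The encoding of clauses by signs in Sect. 5 is in the spirit of the work on sign solvability /12/, and the clauses (5.3) follow the device of Papadimitriou and Wolfe /13/.

## 4. Linear systems

**Theorem 2.** *Let $f=F(t)x+b(u,t)$, with $F$ and $b$ continuous. The first-order data are realizable by a differentiable $\Phi$ if and only if (D) holds. They are realizable by a continuously differentiable $\Phi$ if and only if (S) holds.*

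Put $Q=\{y\in R^{q+1}:y_j\le0\ (j\le p),\ y_j=0\ (j>p)\}$. The following lemma does not require linearity.

**Lemma 3.** *Under (D) there is a map $h(\varepsilon,\xi)$, $0<\varepsilon<1$, positively homogeneous of degree one in $\xi$ and jointly smooth for $\xi\ne0$, such that $|h|\le c\varepsilon|\xi|$ for some constant $c$, and*

$$A\xi+h(\varepsilon,\xi)\notin Q\qquad(\xi\in K,\ \xi\ne0). \tag{4.1}$$

*Under (S) one can take $h(\varepsilon,\xi)=\varepsilon h_1(\xi)$.*

*Proof.* First assume (S). Put $(L\xi)_k=s_ke_i$ for $k\in I_i$. By (2.2), $L\xi\in E$. Choose a vector $g$ with $g_k=(0,y^i)$ for $k\in I_i$, where $y^{i+1}-X(\tau_{i+1},\tau_i)y^i\in\operatorname{ri}P_i$. After multiplying $g$ by a large constant, all values of $R_i$ on $L\xi+|\xi|g$ lie in $\operatorname{ri}P_i$ for every $\xi\neq0$. Consequently

$$\xi^\varepsilon=(1-\varepsilon)\xi+\varepsilon(L\xi+|\xi|g)\in K^\circ\qquad(\xi\in K,\ \xi\ne0).$$

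If there is no descent vector, take $\eta=0$. Otherwise take $\eta\notin BK^\circ$. Define $h_1$ by

$$A\xi+\varepsilon h_1(\xi)=A\xi^\varepsilon+\varepsilon|\xi|\,(1,\dots,1,-\eta). \tag{4.2}$$

If this vector were in $Q$, then $\xi^\varepsilon$ would be a descent vector in the first case, and $\eta$ would lie in $BK^\circ$ in the second. This proves (4.1).

It remains to treat (D) when descent vectors exist. Choose a descent vector $\xi^*$ for which the set $Z$ of tied pairs with $\xi^*_k=\xi^*_l$ is as small as possible. Differences over these pairs will be called $Z$-differences. The choice has the following consequence.

(∗) *If $\zeta\in E$, $B\zeta=0$, and each $Z$-difference of $\zeta$ is zero or lies in $\pm\operatorname{ri}C_i$, then all these differences are zero.*

Indeed, otherwise $\xi^*+t\zeta$ would be, for small $t>0$, a descent vector with fewer such pairs.

The set $Z$ is an equivalence relation. Let $k^*$ be the least index equivalent to $k$, and put

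$$(\Pi\xi)_k=\xi_{k^*}+(s_k-s_{k^*})e_i\quad(k\in I_i),\qquad \Delta(\xi)=\Big(\sum_k|\xi_k-\xi_{k^*}|^2\Big)^{1/2}.$$

Then $|\Pi\xi-\xi|\le c\Delta(\xi)$, and $\Pi E\subset M(\xi^*)$ by (2.2). Take $\eta\notin BM(\xi^*)$. Take also a smooth $\varphi:R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Set

$$w=\frac{\Delta(\xi)}{\varepsilon|\xi|},\qquad\alpha=\varepsilon+(1-\varepsilon)\varphi(w),\qquad\zeta=(1-\alpha)\xi+\alpha\Pi\xi .$$

Let the first $p+1$ components of $h$ be zero, and let the last $d$ components of $A\xi+h$ be

$$B\zeta-\varepsilon|\xi|\varphi(2w)\eta. \tag{4.3}$$

The map $h$ is smooth for $\xi\neq 0$ because $\varphi$ is constant near 0. It is $O(\varepsilon|\xi|)$ because $\alpha=\varepsilon$ unless $\Delta<2\varepsilon|\xi|$.

Let $\xi\in K$, $\xi\ne0$. If $\varphi(2w)>0$, then $\alpha=1$ and $\zeta\in M(\xi^*)$, so (4.3) is nonzero. If $\varphi(2w)=0$, then $\Delta>0$. The $Z$-differences of $\zeta$ are

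$$(1-\alpha)(\xi_l-\xi_k)+\alpha(s_l-s_k)e_i .$$

Each is zero or lies in $\pm\operatorname{ri}C_i$, and not all are zero. By (∗), (4.3) is again nonzero. ∎

*Proof of Theorem 2.* Necessity is Theorem 1. For the converse, we first show that every process of the system with small $r=|z-\hat z|$ satisfies

$$\operatorname{dist}(z-\hat z,K)\le r\,\omega(r), \tag{4.4}$$

where $\omega$ is nondecreasing, independent of the process, and $\omega(0+)=0$.

Put $\xi=z-\hat z$ and order the instants. Between consecutive tied instants $k,l$ we have $x(t)=\hat x(\tau_i)+O(r)$. Hence $\xi_l-\xi_k$ lies within $o(r)$ of $C_i$.

Next let $k$ be last in $I_i$ and $l$ first in $I_{i+1}$. Let $\tilde x,\tilde u$ be the reference arc on $(\tau_i,\tau_{i+1})$, continued as in Lemma 1. By linearity,

$$X(\tau_{i+1},t)\,(x-\tilde x)(t)\Big|_{\theta_k}^{\theta_l}=\int_{\theta_k}^{\theta_l}X(\tau_{i+1},t)\,[b(u,t)-b(\tilde u,t)]\,dt .$$

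The left side is $R_i(\xi_k,\xi_l)+o(r)$. The integrand lies in $P_i$ almost everywhere on $(\tau_i,\tau_{i+1})$. On the remaining part of the interval, of length $O(r)$, it lies within $o(1)$ of $P_i$. Thus $R_i(\xi_k,\xi_l)$ lies within $o(r)$ of $P_i$.

These consecutive differences and values of $R_i$, together with the earliest $\xi_k$ and the first times of the later classes, form linear coordinates for $\xi$. Move each difference and each value of $R_i$ to the nearest point of its cone. By convexity and (2.2), the resulting vector is in $K$. This proves (4.4).

Take $h$ from Lemma 3. By (4.1) and compactness, for each $\nu\ge1$ there is $\beta_\nu>0$ such that $A\xi+h(\varepsilon,\xi)\notin Q$ whenever

$$\xi\neq0,\qquad \operatorname{dist}(\xi,K)\le\beta_\nu|\xi|,\qquad 2^{-\nu-1}\le\varepsilon\le2^{-\nu}.$$

Choose $r_\nu>0$ with $r_{\nu+1}\le r_\nu/2$ and $\omega(r_\nu)\le\beta_\nu$. Choose a smooth function $\varepsilon(r)$, equal to $1/2$ for $r\geq r_1$, which rises from $2^{-\nu-1}$ to $2^{-\nu}$ on $[r_{\nu+1},r_\nu]$ with $r\varepsilon'(r)=O(2^{-\nu})$. Define

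$$\Phi(\hat z+\xi)=A\xi+h(\varepsilon(|\xi|),\xi),\qquad\Phi(\hat z)=0 .$$

This map is smooth away from $\hat z$ and has derivative $A$ at $\hat z$. If $h=\varepsilon h_1$, it is of class $C^1$, since $\varepsilon(r)$ and $r\varepsilon'(r)$ tend to zero. By (4.4), $\Phi(z)\notin Q$ for every process with $z\ne\hat z$ near $\hat z$. Every such admissible process has positive cost, so the reference process is optimal. ∎

*Proof of Note 1°.* If (D) fails, the convex cone generated by (2.6) has no multiplier. Conversely, suppose a convex cone $V\subset K$ has no multiplier. By separation, $AV-Q=R^{q+1}$. Hence $BV=R^d$, and some $\xi\in V$ has $B\xi=0$ and $A_0\xi,\dots,A_p\xi<0$.

Take $\zeta^0,\dots,\zeta^d\in V$ whose images under $B$ are the vertices of a simplex with 0 in its interior. For small $t>0$, the forms $A_0,\dots,A_p$ are negative on the simplex with vertices $\xi+t\zeta^\nu$. If (D) held, Brouwer's theorem on this simplex would contradict (4.1) for small $\varepsilon$. ∎

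*Proof of Note 2°.* Assume that (D) holds and that descent vectors exist. Take $\xi^*$ and $Z$ as in Lemma 3, and let $\mu$ be the number of indices with $k\ne k^*$. If $\mu=0$, as is the case for distinct instants, then $M(\xi^*)=E\supset K^\circ$, and (S) follows.

Let $\mu\ge1$ and $d\le2$. Let $E_Z\subset E$ be the subspace on which the $Z$-differences vanish, and put $Y=R^d/BE_Z$. The map $M(\xi^*)/E_Z\to Y$ induced by $B$ is injective by (∗) and is not onto by (D). Its domain has dimension $\mu$, so $\mu=1$ and $\dim Y=2$.

Then $E/E_Z$ is the span of a single $C_i$. The image of $K^\circ$ in $Y$ lies in $W\cup(-W)\cup\{0\}$, where $W$ is the image of $\operatorname{ri}C_i$. The cone $W$ is convex and relatively open, and $0\notin W$ by (∗). It therefore lies in an open half-plane, and the union is not all of $Y$. ∎

## 5. Simple motions and the lower bound

Consider the system and reference process

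$$\dot x=u,\qquad U=\Big\{u\in R^n:u\ge0,\ \sum_ju_j=1\Big\},\qquad\hat u=(1/n,\dots,1/n),\quad\hat x(t)=t\hat u. \tag{5.1}$$

An instance consists of $n$, $p$, integer instants $\hat\theta_k$ and a rational matrix $A$. Recall that $\Sigma_2^p$ consists of the properties of the form "there is a word $\alpha$ such that for every word $\beta$ a polynomial-time test succeeds", with words of polynomial length. Interchanging the quantifiers gives $\Pi_2^p$.

**Theorem 3.** *For the systems (5.1), with $n$ part of the input, realizability by a continuously differentiable $\Phi$ is $\Sigma_2^p$-complete. This remains true when $p=0$, the entries of $A$ are $0,\pm1$, and no three instants coincide. Realizability by a differentiable $\Phi$ is coNP-complete for general instances of (5.1).*

Call a condition a *polynomial multiplier rule* if it has the form "for every $\sigma$ there is $\lambda$ passing a polynomial-time test", where $\sigma$ and $\lambda$ are words of polynomial length. For example, $\sigma$ may describe an order of the instants, a cone or a direction, and $\lambda$ may describe multipliers and adjoint vectors. Such rules define properties in $\Pi_2^p$, and rules with a single $\lambda$ define properties in NP. Theorem 3 therefore has the following consequence.

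**Corollary.** *Unless $\Sigma_2^p=\Pi_2^p$, no polynomial multiplier rule is exact for continuously differentiable problems with the systems (5.1). Unless NP = coNP, no such rule with a single $\lambda$ is exact for differentiable problems with these systems.*

*Proof of Theorem 3.* By Theorem 2, the properties in question are (S) and (D). For (5.1),

$$C_i=\Big\{(s,y):y\ge0,\ s=\sum_j y_j\Big\},\qquad P_i=\Big\{y:\sum_j y_j=0\Big\},$$

and we take $e_i=(1,\hat u)$. A vector of $K^\circ$ is determined by $s_0,y_0,\dots,y_m$. The only restriction is that each tied increment $y_l-y_k$ has all coordinates positive, all negative, or all zero. In particular, $K^\circ=-K^\circ$.

*Upper bounds.* The cone $K^\circ$ is the union of relatively open polyhedral cones $K^\circ_\pi$, one for each weak order $\pi$ of the tied instants. Failure of (D) is certified by one $\pi$, a linear program and a rank computation.

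Each $BK^\circ_\pi$ is defined by homogeneous equations and strict inequalities whose individual sizes are polynomial. If these sets do not cover $R^d$, they miss a cell of the resulting hyperplane arrangement. That cell contains a rational point of polynomial size, regardless of the number of hyperplanes (/14/, Ch. 10). Given such a point, the test for each $\pi$ is a linear program. So is the test that $K^\circ_\pi$ contains no descent vector. Hence (S) is in $\Sigma_2^p$.

*Encoding of clauses.* Let $\theta_0$ be tied to no other instant, and put $A_0\xi=s_0$. To each Boolean variable $v$ assign its own tied pair, with increment $a^v\in R^n$. Read $v$ as true if $a^v>0$, false if $a^v<0$, and unassigned if $a^v=0$. To each clause assign its own coordinate $j$ and the linear form

$$\ell_j=\sum_{\neg v\text{ in the clause}}a^v_j\;-\sum_{v\text{ in the clause}}a^v_j .$$

True literals give negative terms, and false literals give positive terms. Once the signs are fixed, the magnitudes of all nonzero terms in all the forms can be chosen independently.

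Given a formula in conjunctive normal form, take $d=0$ and $A_j\xi=\ell_j$ for $j\ge1$. A descent vector exists exactly when the formula is satisfiable. Thus (D) is coNP-hard.

*A geometric form of the quantified problem.* It is $\Sigma_2^p$-complete to decide whether there is $\alpha\in\{\pm1\}^b$, $b\geq2$, such that a given formula $\phi(\alpha,\beta)$ is false for every $\beta$ /15/. Let $\mathcal F$ consist of the following tuples $J=(J_0,\dots,J_b)$ of subsets of $\{-1,0,1\}$:

1. all $J_i=\{0\}$;
2. for one pair $i\ne l$, $J_i=\{-1,1\}$ and $J_l$ is $\{1\}$ or $\{-1\}$, while the other sets are $\{0\}$;
3. $J_0=\{1\}$ and $J_i=\{0,\alpha_i\}$ for $i\ge1$, where $\phi(\alpha,\beta)$ is true for some $\beta$.

A real array $(\eta_{i\sigma})$, $0\le i\le b$, $\sigma\in\{-1,0,1\}$, *meets* $J$ if

$$0\in\sum_i\operatorname{conv}\{\eta_{i\sigma}:\sigma\in J_i\}. \tag{5.2}$$

It is *trivial* if $\eta_{i\sigma}=w_i$ with $\sum_iw_i=0$. We claim that the required $\alpha$ exists if and only if some nontrivial array meets every $J\in\mathcal F$.

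Adding a trivial array does not affect (5.2). An array meeting the tuple of type 1 can therefore be normalized by $\eta_{i0}=0$. Put $S_i=\operatorname{conv}\{\eta_{i,-1},\eta_{i,1}\}$. The tuples of type 2 require $-S_l\subset S_i$ for all $i\ne l$. Since there are at least three indices, this means that all $S_i$ are the same symmetric segment.

Up to a nonzero factor, the nontrivial arrays that remain are $\eta_{i\sigma}=\sigma\alpha^*_i$, with $\alpha^*_0=1$ and $\alpha^*_i=\pm1$. Such an array meets the tuple of type 3 belonging to $\alpha$ exactly when $\alpha\ne(\alpha^*_1,\dots,\alpha^*_b)$. This proves the claim.

*Construction of $B$.* By the usual encoding of a circuit by clauses, construct in polynomial time a formula $\Theta=c_1\wedge\dots\wedge c_T$ in variables $r_{i\sigma}$ and further variables, with the following property. Values of the $r_{i\sigma}$ extend to a satisfying assignment exactly when the sets $J_i=\{\sigma:r_{i\sigma}\text{ is false}\}$ form a tuple of $\mathcal F$. We may assume that $T\ge3$, that every variable occurs, and that no clause contains a variable twice.

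Introduce new variables $g_1,\dots,g_T$, and put $G_\nu=\bigvee_{\mu\ne\nu}g_\mu$. The *auxiliary clauses* are

$$c_\nu\vee G_\nu,\qquad\neg\chi\vee\neg g_\nu\vee G_\nu\quad(\chi\text{ a literal of }c_\nu),\qquad\neg g_\mu\vee\neg g_\nu\quad(\mu<\nu). \tag{5.3}$$

The *main clauses* are $r_{i\sigma}\vee g_1\vee\dots\vee g_T$. We need two facts about them.

(a) The auxiliary clauses all hold exactly when all $g_\nu$ are false and $\Theta$ is true. Indeed, the third group permits at most one true $g_\nu$. If there were one, the first two groups would make $c_\nu$ both true and false.

(b) Each auxiliary clause is the only clause violated by some assignment. For the first group, make only $g_\nu$ true among the new variables, and make all literals of $c_\nu$ false. For the second group, do the same but make $\chi$ true. For the third, make only $g_\mu$ and $g_\nu$ true among the new variables.

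Encode all these clauses as above, and add one more tied pair with increment $a^0$. Let $w_1,\dots,w_b$ be the first $b$ coordinates of $y_0$, and let $w_0=-w_1-\dots-w_b$. Take $p=0$ and

$$B_j\xi=\begin{cases}a^0_j+\ell_j,&j\text{ an auxiliary clause},\\ a^0_j+\ell_j+w_i,&j\text{ the main clause }(i,\sigma).\end{cases}$$

The vector with all $s_k=-1$ and all $y_k=0$ is a descent vector. Hence (S) means $BK^\circ\ne R^d$.

Suppose $a^0>0$, every variable is assigned, and $w$ is fixed. Then the row of a satisfied clause can take any real value. The row of a violated clause can take any value greater than $0$ if it is auxiliary, and any value greater than $w_i$ if it is main. These choices are independent.

*If no nontrivial array meets all of $\mathcal F$, then $BK^\circ=R^d$.* Take $\eta\in R^d$. Since $K^\circ=-K^\circ$, we may change its sign. If some auxiliary component is nonzero, make it positive and use (b) with $w=0$.

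Now let all auxiliary components vanish. If the main components form a trivial array, take all increments zero and the corresponding $w$. Otherwise the array fails to meet some $J\in\mathcal F$. After a change of sign,

$$\sum_i\min_{\sigma\in J_i}\eta_{i\sigma}>0 .$$

Choose $w_i$ below these minima with $\sum_i w_i=0$. Use an assignment that satisfies $\Theta$, encodes $J$, and has all $g_\nu$ false. It violates only the main clauses with $\sigma\in J_i$, so $\eta$ is attained.

*If a nontrivial array meets all of $\mathcal F$, then $BK^\circ\neq R^d$.* Extend the array by zero auxiliary components to a vector $\eta$, and suppose $B\xi=\eta$ with $\xi\in K^\circ$.

If $a^0\ne0$, change the signs of $\xi$ and $\eta$ if necessary so that $a^0>0$. Every auxiliary row must then contain a negative term. Complete the partial assignment arbitrarily. By (a), all $g_\nu$ are false and the assignment encodes some $J\in\mathcal F$. For $\sigma\in J_i$, the main clause $(i,\sigma)$ has no true literal, so $\eta_{i\sigma}>w_i$. Summation contradicts (5.2).

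If $a^0=0$, each auxiliary row either has terms of both signs or has only zero terms. The third group in (5.3) gives $\operatorname{sign}a^{g_\mu}=-\operatorname{sign}a^{g_\nu}$ for all $\mu\ne\nu$. Since $T\ge3$, all these increments vanish. The second group then forces every other increment to vanish. The array is thus trivial, a contradiction.

Therefore (S) holds exactly when the required $\alpha$ exists. ∎

Requiring more smoothness does not change the answer for (5.1). Here $z-\hat z\in K$ for every process, and we may take $g=0$ in Lemma 3. Under (S), the argument following (4.2) shows that the cubic polynomial map $A\xi^\varepsilon+\varepsilon(1,\dots,1,-\eta)$, with $\varepsilon=|\xi|^2$, realizes the data.

**Example.** In (5.1) take $n=6$ and $\hat\theta=(0,1,1,1,2)$. For $k\in\{1,2,3\}$, let $k^+$ and $k^-$ be its cyclic successor and predecessor. Let $A$ be the derivative of the cost $\theta_0$ and of the three equality constraints

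$$[x_k(\theta_{k^+})-x_k(\theta_k)]+[x_{k+3}(\theta_k)-x_{k+3}(\theta_{k^-})]=0,\qquad k=1,2,3 .$$

Consider variations in $K^\circ$ for which $\theta_1,\theta_2,\theta_3$ are distinct. The three rows use different coordinates, so for a fixed order their values are independent. If $\theta_k$ is first or last of the three, the brackets in row $k$ have opposite signs, and the row can take any value. If $\theta_k$ is in the middle, the row can take any value of one sign, and reversing the order reverses that sign.

To attain $\eta\ne0$, it suffices to place in the middle an index with $\eta_k\neq0$. The value $0$ is attained by a common backward shift of all instants, which is a descent vector. Thus $BK^\circ=R^3$, and (S) fails.

On the other hand, a descent vector cannot separate the three instants. If they are distinct, the middle row is nonzero. If $\theta_k=\theta_{k^+}\ne\theta_{k^-}$, row $k$ is nonzero. For every descent vector $\xi$, the rows on $M(\xi)$ are therefore $(s_{k^+}-s_{k^-})/6$. Their sum is zero, so (D) holds.

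By Note 1°, every convex subcone of $K$ has a multiplier. Moreover, $A_1$ is nonnegative on the part of $K$ with $s_3\le s_1\le s_2$, and it vanishes at some points where this order is strict. Hence $-A_1$ is a limiting normal to $K$ at zero, and the Fritz John rule with limiting normals holds too.

By Theorems 1 and 2, the process is optimal for some differentiable functions with these values and gradients, but for no continuously differentiable ones. By Note 2°, this cannot happen for a linear system with fewer than three equality constraints.
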